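# Norm-Agnostic Convex Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing $\sqrt T$-regret algorithms for stochastic convex bandits on $\mathbb R^d$ must be given a ball that contains a minimizer. Its radius then multiplies $\sqrt T$ in the regret bound. We show that neither is necessary. For $L$-Lipschitz losses and noise of variance at most $R^2$, we give an algorithm that receives no radius and has regret $\tilde O(d^{3/2}R\sqrt T+d^2L\|u\|)$ against every $u\in\mathbb R^d$ simultaneously. It takes $O(d^2)$ time per round, and it improves the bound of Lattimore and György (2023) even when their algorithm is told the exact radius. For noiseless feedback, we show that the optimal coefficient of $L\|u\|$ is $d^{3/2}$ up to logarithms, whether or not the norm is known.

## 1 INTRODUCTION

In a stochastic convex bandit, a learner minimizes an unknown convex function $f:\mathbb R^d\to\mathbb R$ from noisy evaluations. In round $t$ it queries $x_t$ and observes $y_t=f(x_t)+\varepsilon_t$. Its regret against a point $u$ is
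$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f(x_t)-f(u)\big).$$
Lattimore (2024) surveys the area.

To our knowledge, every existing $\sqrt T$ guarantee for general Lipschitz convex losses starts from a known bounded region, such as a ball of radius $r$ containing a minimizer $x_*$. An unconstrained problem supplies no such region, so the user must guess one. If the guess is too small, the guarantee is void. If it is too large, the excess is paid for at every horizon, because $r$ multiplies $\sqrt T$. This raises a question: *can a learner with no information about $\|x_*\|$ achieve $\sqrt T$ regret, with a leading term that does not depend on $\|x_*\|$ at all?*

We show that it can. There are two ingredients. The first is a reduction showing that if a known radius enters a regret bound only additively, then not knowing the radius costs only a logarithmic factor (Section 4). The second is a Newton-type method in whose bound the radius does enter additively (Section 5).

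Section 6 studies the additive term. Its optimal coefficient is $d^{3/2}$, up to logarithms, when the feedback is exact. With noise, our upper and lower bounds on this coefficient differ by $\sqrt d$, and we do not close that gap. Table 1 summarizes the results.

| Result | Norm-agnostic | Regret | Noise |
|---|---|---|---|
| Lattimore and György (2023) | no | $d^{3/2}R\sqrt T+Lr\sqrt{dT}+d^2Lr+d^3R$ | sub-Gaussian |
| Fokkema et al. (2024), run on the ball | no | $d^{3/2}(R+Lr)\sqrt T$ | sub-Gaussian |
| **Corollary 2(i)** | **yes** | $d^{3/2}R\sqrt T+d^2S_*$ | finite variance |
| **Corollary 2(ii)** | **yes** | $d^{3/2}(S_*+L\rho_0)$ | none |
| Theorem 6 (lower bound) | either | $d^{3/2}Lr$ | none |

*Table 1: Bounds up to logarithmic factors. Here $S_*=L\|x_*\|$, $r$ is a known bound on $\|x_*\|$, and $\rho_0>0$ is arbitrary. Earlier bounds are rescaled to general $L$ and $R$.*

## 2 RELATED WORK

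Agarwal et al. (2011) obtained $\mathrm{poly}(d)\sqrt T$ regret on a known compact domain. The closest work to ours is Lattimore and György (2023), who treat $\mathbb R^d$ with a known radius. Our Algorithm 2 is a clipped variant of their method. The Gaussian surrogate, the quadratic potential and the stopping-time argument come from their analysis, and the surrogate goes back to Bubeck et al. (2017). Our change is to charge the variance of the estimators to the regret itself. Fokkema et al. (2024) use a related step for the penalty that enforces their constraints.

The best power of $d$ in the leading term is a separate question, which we do not address. For recent progress, see Rajaraman and Han (2026) and the preprints arXiv:2612.50388 and arXiv:2612.49284.

Without a known radius, van der Hoeven et al. (2020) obtain regret of order $(1+\|u\|)T^{3/4}$ for adversarial Lipschitz losses. Tatarenko and Kamgarpour (2018) obtain $T^{2/3}$ for smooth losses. With noisy gradients, the norm necessarily multiplies $\sqrt T$; see Jun and Orabona (2019) and Carmon and Hinder (2024). Our model escapes this because the noise in a function value does not grow with the distance from the origin.

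Two ingredients of our reduction have precedents. Gales et al. (2022) use a decaying regularizer to move an unknown parameter norm into the lower-order term for linear bandits. Lawrence et al. (2025) use a penalty $\lambda\|x\|$ to find a suitable radius in stochastic optimization.

Theorem 5 uses the randomized finite differences of Lee et al. (2018). We recall that near-quadratic query lower bounds for exact values appeared in 2026, first for deterministic algorithms (Kerger, 2026) and then for randomized ones by tracking posterior means. Theorem 6 is a regret bound of that kind. We prove it in full but claim no novelty for its mechanism.

## 3 BACKGROUNDS

The loss $f:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz. The learner knows $d$, $L$, $R$, the horizon $T$ and a confidence level $\delta\in(0,1)$. We do not assume that $f$ has a minimizer unless we say so.

**Assumption on the noise.** Given $x_t$, all earlier observations and all random draws made so far, $\varepsilon_t$ has mean zero and variance at most $R^2$.

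**Notations.** $\mathbb B(\rho)$ is the closed Euclidean ball of radius $\rho$ about the origin, and $\|v\|_A^2=v^\top Av$. We write $\mathrm{clip}$ for the projection onto $[-1,1]$. The letters $C,c$ denote positive absolute constants that may change from line to line. The symbol $\tilde O$ hides polylogarithmic factors.

**Standard facts.** We write $\mathbb E_t$ for expectation given the history before step $t$.

- **(F1)** If $\mathbb E_te^{\xi_t}\le1$ for all $t$, then with probability at least $1-e^{-x}$ all partial sums of $(\xi_t)$ are at most $x$ (Ville's inequality). Since $e^u\le1+2u$ on $[0,1]$, adapted variables $U_t\in[0,1]$ satisfy $\sum_{s\le t}U_s\le2\sum_{s\le t}\mathbb E_sU_s+x$ for all $t$, with the same probability.
- **(F2)** A centered $\Lambda$-Lipschitz function of a standard Gaussian vector is $\Lambda^2$-sub-Gaussian.
- **(F3)** Each side of a hyperplane through the centroid of a convex body holds at most a fraction $1-1/e$ of its volume (Grünbaum, 1960).
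- **(F4)** Marginals of log-concave densities are log-concave (Prékopa, 1973). If $v$ is a standard Gaussian conditioned on an affine subspace and then restricted to a convex set, then $\mathbb Ee^{\langle\theta,v-\mathbb Ev\rangle}\le e^{\|\theta\|^2/2}$. Indeed, every exponential tilt of $v$ has covariance at most $I$ (Brascamp and Lieb, 1976).
- **(F5)** A $k\times d$ standard Gaussian matrix with $k\le d$ has least singular value at least $\sqrt d-\sqrt k-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001).

## 4 THE UNKNOWN RADIUS

Our reduction calls a known-radius method as a black box. Let $b\ge1$ and $\rho_0>0$. A *$(b,\rho_0)$-routine* receives a radius $\rho\ge\rho_0$ and noisy access to a $4L$-Lipschitz convex function $h$ that has a minimizer in $\mathbb B(\rho)$. With probability at least $1-\delta/T$, it must satisfy
$$\sum_{t=1}^{n}\big(h(x_t)-\min h\big)\le bL\rho\qquad\text{for all }n\le T.\tag{1}$$

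Algorithm 1 runs the routine on $f+\lambda\|\cdot\|$ and inspects the average query. If the average is far from the origin, the regularizer has overstated the true loss by enough to pay for a larger ball. Otherwise, convexity certifies that no distant point is much better, and $\lambda$ can be halved.

> **Algorithm 1: Norm-agnostic reduction**
>
> **Input:** a $(b,\rho_0)$-routine. Set $k=0$ and $\rho=\rho_0$. Repeat the following *epoch* until $T$ queries have been made.
>
> 1. Let $n_k=2^k\lceil16b\rceil$, $\lambda_k=2^{-k}L$ and $f_k=f+\lambda_k\|\cdot\|$.
> 2. Run a fresh copy of the routine with radius $\rho$ for $n_k$ queries on $h(x)=f_k(x)+2L(\|x\|-\rho)_+$. The known terms are added to each observation.
> 3. Let $z$ be the average of these queries.
> 4. If $\|z\|>\rho/2$, *expand*: set $\rho\leftarrow2\rho$. Otherwise *advance*: set $k\leftarrow k+1$ and $\rho\leftarrow\max\{\rho_0,\rho/2\}$.

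**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies, for all $u\in\mathbb R^d$,*
$$\mathrm{Reg}_T(u)\le CbL\Big(\rho_0\log(2T)+\|u\|\log\big(2T(1+\|u\|/\rho_0)\big)\Big).$$

Theorems 3 and 5 below supply routines when applied with Lipschitz constant $4L$ and confidence $\delta/T$. This gives our main result.

**Corollary 2.** *Each of the following holds with probability at least $1-\delta$, for all $u\in\mathbb R^d$ simultaneously.*

*(i) If $R>0$, then Algorithm 1 with Algorithm 2 as its routine and $\rho_0=R\sqrt{T/d}\,/L$ satisfies*
$$\mathrm{Reg}_T(u)=\tilde O\big(d^{3/2}R\sqrt T+d^2L\|u\|\big).$$

*(ii) If $R=0$, then Algorithm 1 with the routine of Theorem 5 and any $\rho_0>0$ satisfies*
$$\mathrm{Reg}_T(u)=\tilde O\big(d^{3/2}L(\rho_0+\|u\|)\big).$$

The leading term in (i) contains neither $\|u\|$ nor $L$, even inside logarithms. A loose upper bound on $L$ therefore affects only the lower-order term. Proposition 7 shows that some knowledge of $L$ is needed.

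### 4.1 Proof of Theorem 1

The function $h$ is convex and $4L$-Lipschitz. Since $f_k$ is $2L$-Lipschitz, projecting onto $\mathbb B(\rho)$ does not increase $h$. Hence $h$ has a minimizer in $\mathbb B(\rho)$, and
$$\min h=m:=\min_{\mathbb B(\rho)}f_k.$$
There are at most $T$ epochs, so (1) holds in all of them with probability at least $1-\delta$. We work on this event and fix $u$. The product $P=n_k\lambda_k$ does not depend on $k$, and $16bL\le P\le17bL$.

**Step 1: an advancing epoch gives a global certificate.** We claim that such an epoch satisfies
$$f_k(z)\le f_k(u)+\tfrac1{16}\lambda_k\max\{\rho,2\|u\|\}.\tag{2}$$
By (1), convexity and $f_k\le h$, we have $f_k(z)\le m+\lambda_k\rho/16$. This proves (2) when $\|u\|\le\rho$.

Otherwise let $\beta=\rho/(2\|u\|)$. Since $\|z\|\le\rho/2$, the point $(1-\beta)z+\beta u$ lies in $\mathbb B(\rho)$. Therefore
$$f_k(z)-\lambda_k\rho/16\le m\le(1-\beta)f_k(z)+\beta f_k(u),$$
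which rearranges to (2).

**Step 2: every epoch has a good point in its ball.** We claim that
$$m\le f(u)+3\lambda_k\|u\|.\tag{3}$$
If $\|u\|\le\rho$, use $m\le f_k(u)$. If $k=0$, use $m\le f(0)\le f(u)+L\|u\|$.

In the remaining case, let $z'$ and $\rho'$ belong to the most recent advancing epoch. The radius has only grown since that advance, so $\|z'\|\le\rho'/2\le\rho<\|u\|$. By (2),
$$m\le f_k(z')\le f_{k-1}(z')\le f(u)+\tfrac98\lambda_{k-1}\|u\|,$$
and (3) follows.

**Step 3: the regret of one epoch.** Write
$$f(x_t)-f(u)=\big(f_k(x_t)-m\big)+\big(m-f(u)\big)-\lambda_k\|x_t\|.$$
By (1) and (3), every epoch, complete or not, has regret at most
$$P\rho/16+3P\|u\|-\lambda_k\sum_t\|x_t\|.\tag{4}$$
In an expanding epoch, $\lambda_k\sum_t\|x_t\|\ge P\|z\|>P\rho/2$.

**Step 4: summing over epochs.** Use the potential $P\rho/8$. Define the *charge* of an epoch as its regret plus the resulting change in the potential. By (4):

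- An expanding epoch has charge at most $P(3\|u\|-5\rho/16)$. This is nonpositive once $\rho\ge10\|u\|$.
- An advancing epoch has charge at most $P(3\|u\|+\rho_0/16)$, because the potential falls by $P\rho/16$ unless $\rho=\rho_0$.
- The final epoch has regret at most $3P\|u\|$ plus the potential at its start.

The number $K$ of advances is at most $\log_2(T+1)$. All radii have the form $2^j\rho_0$ with $j\ge0$. Let $q\le1+\log_2(1+10\|u\|/\rho_0)$ be the number of such radii below $10\|u\|$.

An expansion from a radius below $10\|u\|$ raises $\min\{j,q\}$ by one. Only advances can lower this quantity, each by at most one. There are therefore at most $K+q$ such expansions. Summing the charges gives
$$\mathrm{Reg}_T(u)\le P\big((K+2)\rho_0/16+3(2K+q+1)\|u\|\big).\qquad\blacksquare$$

## 5 THE KNOWN RADIUS

Suppose now that $f$ has a minimizer $x_*\in\mathbb B(\rho)$ and that $\rho$ is known. Algorithm 2 samples from a Gaussian. It moves the mean using a gradient estimate and updates the covariance using a Hessian estimate. Its parameters are
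$$\ell=C_0\log(2dT/\delta),\qquad W=d\ell^3,\qquad\alpha=\frac1{d\ell^4},\qquad\kappa=\frac\alpha3,$$
where $C_0$ is a sufficiently large absolute constant. The constants $C$ in this section do not depend on $C_0$.

> **Algorithm 2: Clipped Gaussian Newton method**
>
> **Input:** $L,\rho,T,\delta$. Set $\mu_1=0$ and $M_1=(2\rho/W)I$. For $t=1,\dots,N=\lceil T/2\rceil$:
>
> 1. Draw $Z_t\sim\mathcal N(0,I)$, query $X_t=\mu_t+M_tZ_t$ and observe $y_t$.
> 2. Draw $Z_t'\sim\mathcal N(0,I)$, query $X_t'=\mu_t+M_tZ_t'$ and observe $y_t'$.
> 3. Let $\omega_t=\mathrm{clip}\big((y_t-y_t')/(2L\rho\ell^4)\big)$ and $\Gamma_t=I+\kappa\omega_t(Z_tZ_t^\top-I)$.
> 4. Set $\mu_{t+1}=\mu_t-\omega_tM_tZ_t$ and $M_{t+1}=M_t\Gamma_t^{-1/2}$. If $\Gamma_t$ is not positive definite, query the origin from then on.

**Theorem 3.** *If $L\rho\ge R\sqrt{T/d}$, then with probability at least $1-\delta$, Algorithm 2 satisfies*
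$$\mathrm{Reg}_T(x_*)\le10\,d^2\ell^{10}L\rho.$$

Given any bound $r\ge\|x_*\|$, the choice $\rho=\max\{r,R\sqrt{T/d}/L\}$ yields $\tilde O(d^{3/2}R\sqrt T+d^2Lr)$.

The radius leaves the leading term for the following reason. The difference $|f(X_t)-f(X_t')|$ is at most the regret of the two queries. The loss itself can therefore add much variance to the estimators only in rounds that also incur regret.

**Computational complexity.** The matrix $\Gamma_t^{-1/2}$ is a multiple of the identity plus a rank-one matrix. Each iteration thus takes $O(d^2)$ arithmetic operations. Algorithm 1 adds $O(d)$ per query.

### 5.1 Proof of Theorem 3

We need a form of the surrogate inequality of Lattimore and György (2023). It is proved in Appendix A.

**Lemma 4.** *Let $h$ be convex and $2$-Lipschitz. Let $F(m)=\mathbb Eh(m+Z)$ with $Z\sim\mathcal N(0,I)$, and let $g=\nabla F(0)$ and $H=\nabla^2F(0)$. Then $0\preceq H\preceq2I$, and every $w$ with $\|w\|\le W$ satisfies*
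$$F(0)-h(-w)\le\langle g,w\rangle-\tfrac\alpha6w^\top Hw+4\operatorname{tr}H+1/T.$$

Multiply all points by $W/(2\rho)$ and all values by $W/(2L\rho)$. In the new units,
$$f\text{ is }1\text{-Lipschitz},\qquad M_1=I,\qquad\|x_*\|\le W/2,\qquad TR^2\le dW^2.$$
Moreover $\omega_t=\mathrm{clip}(\eta Y_t)$, where $Y_t=y_t-y_t'$ and $\eta=1/(d\ell^7)$. It suffices to bound the regret of all $2N$ queries by $5W^2/\eta$.

Let $g_t$ and $H_t$ be the gradient and Hessian at zero of $m\mapsto\mathbb E_tf(\mu_t+M_t(m+Z_t))$. Gaussian integration by parts gives
$$\mathbb E_t[Y_tZ_t]=g_t,\qquad\mathbb E_t[Y_t(Z_tZ_t^\top-I)]=H_t.\tag{5}$$
Define $B_t=M_t^{-\top}H_tM_t^{-1}\succeq0$, set $A_1=\bar A_1=I$, and let
$$A_{t+1}=M_t^{-\top}\Gamma_tM_t^{-1},\qquad\bar A_{t+1}=\bar A_t+\kappa\eta B_t.$$
Thus $A_t=(M_tM_t^\top)^{-1}$ whenever $M_t$ is defined, and $\bar A_t$ is nondecreasing. Finally, let
$$w_t=M_t^{-1}(\mu_t-x_*),\qquad D_t=(\mu_t-x_*)^\top A_t(\mu_t-x_*),\qquad\Delta_t=\mathbb E_tf(X_t)-f(x_*).$$

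Call an index $t$ *good* if
$$\tfrac12\bar A_t\preceq A_t\preceq2\bar A_t\qquad\text{and}\qquad D_t+\eta\sum_{s<t}\Delta_s\le W^2.\tag{6}$$
Index $1$ is good. Let $\tau$ be the first index that is not good, capped at $N+1$. We show that with high probability $\tau$ is itself good, which forces $\tau=N+1$.

For $s<\tau$ we have $\|M_s\|\le\sqrt2$ and $\|w_s\|\le W$. Hence $\Delta_s\le\sqrt2(W+\sqrt d)\le3W$, and (6) at index $\tau-1$ gives
$$\sum_{s<\tau}\Delta_s\le2W^2/\eta.\tag{7}$$

**Step 1: the variance is controlled by the regret.** Let $e_s$ be any unit vector determined before iteration $s<\tau$. Put $G_s=\langle e_s,Z_s\rangle$ and $J_s=2(1+G_s^2)$. We claim that
$$V_s:=\mathbb E_s\big[Y_s^2J_s^2e^{J_s/\ell}\big]\le C\big(\ell^{5/2}\Delta_s+R^2+1/T\big).$$

Write $Y_s=U+\varepsilon-\varepsilon'$ with $U=f(X_s)-f(X_s')$. The noise contributes at most $CR^2$, by conditioning on $Z_s$. The variable $U$ is a centered $2$-Lipschitz function of $(Z_s,Z_s')$, and $\mathbb E_s|U|\le2\Delta_s$.

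On the event $\{|U|\le3\sqrt\ell,\ G_s^2\le2\ell\}$ we have $U^2J_s^2e^{J_s/\ell}\le C\ell^{5/2}|U|$. By (F2), the complement has probability at most $4e^{-\ell}$, so by Cauchy–Schwarz it contributes at most $Ce^{-\ell/2}\le1/T$. This proves the claim.

Summing with (7) and $TR^2\le dW^2$, we obtain the deterministic bound
$$\eta^2\sum_{s<\tau}V_s\le\eta\ell^3W^2=W/\ell.\tag{8}$$

**Step 2: concentration.** A *test* is a sequence $Q_s=a_sG_s+a_s'(G_s^2-1)$, where $e_s$ and $a_s,a_s'\in[-1,1]$ are determined before iteration $s$. Note that $|Q_s|\le J_s$.

Using $e^x\le1+x+x^2e^{|x|}$ and $|\omega_s|\le\min\{1,\eta|Y_s|\}$, we get
$$\log\mathbb E_se^{\pm\omega_sQ_s/\ell}\le\pm\mathbb E_s[\omega_sQ_s]/\ell+\eta^2V_s/\ell^2.$$
Also $|\omega_s-\eta Y_s|\le\eta^2Y_s^2$, so $|\mathbb E_s[(\omega_s-\eta Y_s)Q_s]|\le\eta^2V_s$. Apply (F1) with $x=2d\ell$, and use (8) and $d\ell^2=W/\ell$. With probability at least $1-2e^{-2d\ell}$,
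$$\Big|\sum_{s<\tau}\big(\omega_sQ_s-\eta\,\mathbb E_s[Y_sQ_s]\big)\Big|\le4W/\ell.\tag{9}$$

Let $\mathcal C$ be a $\frac1{8(T+1)}$-net of $\mathbb B(1)$ with at most $(24(T+1))^d\le e^{d\ell}$ points. We use the tests
$$Q_s^0=\frac{-2\langle Z_s,w_s\rangle+\kappa\big(\langle Z_s,w_s\rangle^2-\|w_s\|^2\big)}{2W}$$
and, for $v\in\mathcal C$,
$$Q_s^v=\mathbb 1\{\|v\|_{\bar A_s}\le2\}\,\frac{\langle Z_s,M_s^{-1}v\rangle^2-\|v\|_{A_s}^2}{8}.$$
By (6), their coefficients lie in $[-1,1]$ for $s<\tau$. Let $r_s=f(X_s)+f(X_s')-2f(x_*)$. Consider the following events:

- (a) Inequality (9) holds for $Q^0$ and for every $Q^v$.
- (b) For all $s<\tau$, we have $\|Z_s\|^2,\|Z_s'\|^2\le d\ell$ and $|\langle Z_s,w_s\rangle|\le\sqrt\ell\,W$.
- (c) $\sum_{s<\tau}\omega_s^2\le3W/\ell$.
- (d) $\sum_{s<\tau}\min\{r_s,6W\}\le4\sum_{s<\tau}\Delta_s+6W\ell$.

Event (a) fails with probability at most $4e^{-d\ell}$. Event (b) fails with probability at most $6dTe^{-\ell/2}$. By (F1) and (8), events (c) and (d) each fail with probability at most $e^{-\ell}$. The total is at most $\delta$, and we assume all four events from now on.

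**Step 3: the first condition in (6) holds at $\tau$.** For a unit vector $e$ and $s<\tau$,
$$e^\top B_se=\mathbb E_s\big[\langle\nabla f(X_s),e\rangle\langle Z_s,M_s^{-1}e\rangle\big]\le\|A_s\|^{1/2}\le(2\|\bar A_s\|)^{1/2}.$$
Hence $\|\bar A_{s+1}\|^{1/2}\le\|\bar A_s\|^{1/2}+1$, and so
$$I\preceq\bar A_\tau\preceq(T+1)^2I.\tag{10}$$

If $v\in\mathcal C$ and $\|v\|_{\bar A_\tau}\le2$, then the indicator in $Q_s^v$ equals one for all $s<\tau$. By (5) and (9),
$$|v^\top(A_\tau-\bar A_\tau)v|\le32\kappa W/\ell\le11/\ell^2.$$

Let $\chi$ be the maximum of $|z^\top(A_\tau-\bar A_\tau)z|$ over $\|z\|_{\bar A_\tau}\le1$. By (10), each such $z$ is within $1/8$ of some $v\in\mathcal C$ in the $\bar A_\tau$-norm. Therefore $\chi\le11/\ell^2+\frac18\cdot\frac{17}8\chi$. This gives $\chi\le1/2$, as required.

**Step 4: the second condition in (6) holds at $\tau$.** Expanding $D_{s+1}=(w_s-\omega_sZ_s)^\top\Gamma_s(w_s-\omega_sZ_s)$ gives
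$$D_{s+1}-D_s=2W\omega_sQ_s^0+\omega_s^2\Big[\|Z_s\|^2+\kappa\big(\|Z_s\|^2-1\big)\big(\omega_s\|Z_s\|^2-2\langle Z_s,w_s\rangle\big)\Big].$$
By (b), the bracket is at most $2d\ell$. By (c), the second terms therefore sum to at most $6dW$.

Apply Lemma 4 to $h(z)=f(\mu_s+M_sz)$, for which $h(-w_s)=f(x_*)$. Together with (5), it gives
$$2W\,\mathbb E_s[Y_sQ_s^0]=-2\Big(\langle g_s,w_s\rangle-\tfrac\alpha6w_s^\top H_sw_s\Big)\le-2\Delta_s+8\operatorname{tr}H_s+2/T.$$

To sum the traces, note that $\operatorname{tr}H_s=\operatorname{tr}(A_s^{-1}B_s)\le2\operatorname{tr}(\bar A_s^{-1}B_s)$ and $\kappa\eta B_s\preceq2\kappa\eta A_s\preceq\bar A_s$. Since $x\le2\log(1+x)$ on $[0,1]$, telescoping and (10) give
$$\kappa\eta\sum_{s<\tau}\operatorname{tr}H_s\le4\log\det\bar A_\tau\le8d\log(T+1)\le d\ell.$$
Thus $8\eta\sum_{s<\tau}\operatorname{tr}H_s\le24W^2/\ell$. Combining these bounds with (9),
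$$D_\tau+2\eta\sum_{s<\tau}\Delta_s\le\frac{W^2}4+\frac{8W^2}\ell+\frac{24W^2}\ell+6dW+2\eta\le W^2.$$

So $\tau$ is good. Hence $\tau=N+1$ and $\sum_{s\le N}\Delta_s\le W^2/\eta$. By (b), $r_s\le2\sqrt2(W+\sqrt{d\ell})\le6W$. Event (d) then gives $\sum_{s\le N}r_s\le5W^2/\eta$. $\blacksquare$

## 6 THE PRICE OF THE NORM

With exact feedback, only the term involving the norm remains. The next two theorems determine it up to logarithms.

**Theorem 5.** *Suppose $R=0$ and $f$ has a minimizer $x_*\in\mathbb B(\rho)$, with $\rho$ known. There is an algorithm that satisfies $\mathrm{Reg}_T(x_*)\le Cd^{3/2}L\rho\log(2dT)$ with probability at least $1-\delta$.*

**Theorem 6.** *Let $d\ge C$, $T\ge d^2$ and $L,r>0$. For every randomized algorithm, there is an $L$-Lipschitz convex $f$ with a minimizer $x_*\in\mathbb B(r)$ such that*
$$\mathbb E\,\mathrm{Reg}_T(x_*)\ge c\,d^{3/2}Lr/\log d.$$
*This holds even if the feedback is exact and $r$ is known.*

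Letting $R\to0$ polynomially in $d$ and $T$ shows that the factor $d^2$ in Corollary 2(i) cannot be replaced by any power below $d^{3/2}$. The algorithm in Theorem 5 uses exact centroids, and we make no claim about its running time.

Our last result, proved in Appendix B, shows that the Lipschitz constant and the norm cannot both be unknown in a bound of this form.

**Proposition 7.** *Let $d=1$, let the noise be standard Gaussian, and let $1\le K\le T/16$. No algorithm satisfies $\mathbb E\,\mathrm{Reg}_T(u)\le K\big(\sqrt T+L(1+|u|)\big)$ simultaneously for all $L>0$, all $L$-Lipschitz convex $f$ and all $|u|\le T^3$.*

### 6.1 Proof of Theorem 5

Rescale so that $L=\rho=1$. Let $\epsilon=1/(dT)$ and $N=\lceil3d\log(2/\epsilon)\rceil$. A subgradient costs $d+1$ queries, so we arrange to compute subgradients mostly at points with small loss.

**Approximate subgradients.** Let $\zeta=\epsilon/6$, $a=\zeta/d$ and $s=a\zeta\delta/(d(d+N))$. Given $y\in\mathbb B(2)$, draw $y'$ uniformly from $y+[-a,a]^d$. Let $g$ be the vector of forward differences of $f$ at $y'$ with step $s$.

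Along a coordinate line, $f$ is a convex $1$-Lipschitz function $\varphi$. The error of the forward difference at $x$ lies between $0$ and $\varphi'(x+s)-\varphi'(x)$. The average of this upper bound over an interval of length $2a$ is at most $s/a$. By Markov's inequality, $\|g-\nabla f(y')\|_1\le\zeta$ with probability at least $1-\delta/(d+N)$. In that case $\|g\|\le2$ and
$$f(z)\ge f(y)+\langle g,z-y\rangle-\epsilon\qquad\text{for all }z\in\mathbb B(2).\tag{11}$$
The call has regret at most $(d+1)(f(y)-f(x_*)+\epsilon)$. We make at most $d+N$ calls and assume that all succeed.

**Phase 1.** Starting from the origin, take $d$ steps of projected subgradient descent on $\mathbb B(1)$ with step size $1/(2\sqrt d)$. By the standard analysis and (11), the suboptimalities of the iterates sum to at most $2\sqrt d+d\epsilon\le3\sqrt d$. This phase has regret at most $Cd^{3/2}$. The average iterate $\hat x$ satisfies $f(\hat x)\le f(x_*)+\theta$, where $\theta=3/\sqrt d$. Query $\hat x$.

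**Phase 2.** Start with the body $\mathbb B(2)$ and repeat the following $N$ times, stopping early if the body becomes empty.

1. Query the centroid $p$. If $f(p)\le f(\hat x)+2\theta$, let $y=p$.
2. Otherwise, bisect the segment $[\hat x,p]$ to find $y$ with $f(y)-f(\hat x)\in[\theta,2\theta]$. This takes $O(\log(2d))$ queries.
3. Compute $g$ at $y$, and remove all $z$ with $\langle g,z-p\rangle\ge0$.

Each query in the first two steps has regret at most $3$. The third step has regret at most $C\sqrt d$. The whole phase therefore has regret at most $CN\sqrt d$.

In every repetition, $\langle g,p-y\rangle\ge0$. This is trivial if $y=p$. Otherwise (11) gives $\langle g,\hat x-y\rangle\le\epsilon-\theta<0$, and $p-y$ is a nonnegative multiple of $y-\hat x$.

By (F3), the final body has smaller volume than $x_*+\mathbb B(\epsilon)$. Some point $z$ of that ball was therefore removed. In that repetition $\langle g,z-y\rangle\ge0$, so (11) gives $f(y)\le f(x_*)+2\epsilon$. Playing the best queried point in all remaining rounds adds regret at most $2$. $\blacksquare$

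### 6.2 Proof of Theorem 6

The following lemma, proved in Appendix C, bounds how far one observation can move a posterior mean.

**Lemma 8.** *Let $v$ be as in (F4), and suppose that $s=\langle v,x\rangle$ has density $p$. Let $k\ge2$.*

*(i) If an event $E$ has probability $e^{-\beta}$, then $\|\mathbb E[v\mid E]-\mathbb Ev\|\le C(\beta+1/k)\sqrt{\log k}$.*

*(ii) Let $\Lambda=\log(2\sup p/p(s))$. Then $\|\mathbb E[v\mid s]-\mathbb Ev\|^2\le8\Lambda$ almost surely, and $\mathbb Ee^{\Lambda/2}\le3$.*

By rescaling, assume $L=6$ and $r=2$. Let $k=\lfloor d/4\rfloor$. Let $V$ be a $k\times d$ standard Gaussian matrix with rows $v_i$, and define
$$f(x)=\max\Big\{\max_i\langle v_i,x\rangle/\sqrt d,\ \ 6\|x\|-8\Big\}.$$
Let $\mathcal E$ be the event that all $\|v_i\|\le2\sqrt d$ and $\sigma_{\min}(V)\ge\sqrt d/4$. By (F2) and (F5), $\mathbb P(\mathcal E^c)\le de^{-d/32}$.

On $\mathcal E$, the function $f$ is $6$-Lipschitz and its minimizers lie in $\mathbb B(2)$. The point $-\frac{\sqrt d}{4\sqrt k}V^\top(VV^\top)^{-1}\mathbf 1$ lies in $\mathbb B(1)$ and has value $-1/(4\sqrt k)$. Hence $\min f\le-1/(2\sqrt d)$.

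**A stronger observation.** Fix the learner's random seed. After a query $x$, let $s_i=\langle v_i,x\rangle$. Among the indices for which $s_i$ is not already determined by the history, reveal the largest value $s^+$ and its index $I$. This information determines $f(x)$.

The update conditions $v_I$ on $s_I=s^+$, and each other undetermined $v_j$ on $s_j<s^+$. By induction, the $v_i$ remain independent under the posterior, and each has a law as in (F4). In particular, every undetermined $s_j$ has a density and a continuous distribution function $F_j$.

**The posterior mean moves slowly.** Let $\bar v=\sum_iv_i$, and let $m_t$ be its posterior mean before round $t$. Put $\beta_j=-\log F_j(s^+)$. The maximum $s^+$ has distribution function $\prod_jF_j$, so $\sum_j\beta_j$ is a standard exponential variable. By Lemma 8,
$$\|m_{t+1}-m_t\|\le\sqrt{8\max_j\Lambda_j}+C\sqrt{\log k}\,\Big(1+\sum_j\beta_j\Big).$$
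Jensen's inequality gives $\mathbb E_t\max_j\Lambda_j\le2\log(3k)$. Martingale increments are orthogonal and $m_1=0$, so
$$\mathbb E\|m_t\|^2\le Ct\log d.$$

**Conclusion.** For every $x$, we have $f(x)\ge\mathbb 1\{\|x\|\le2\}\langle\bar v,x\rangle/(k\sqrt d)$. Also $\mathbb E[\|\bar v\|\mathbb 1_{\mathcal E^c}]\le\sqrt{kd\,\mathbb P(\mathcal E^c)}\le1$ for large $d$. For $t\le cd^2/\log d$, it follows that
$$\mathbb E[f(x_t)\mathbb 1_{\mathcal E}]\ge-\frac{2(\mathbb E\|m_t\|+1)}{k\sqrt d}\ge-\frac1{8\sqrt d}.$$
Since $\mathbb P(\mathcal E)\ge1/2$, each of these rounds satisfies
$$\mathbb E[(f(x_t)-\min f)\mathbb 1_{\mathcal E}]\ge\frac1{8\sqrt d}.$$
Later rounds have nonnegative regret. Summing over $t$ and averaging over the seed, some $V\in\mathcal E$ has expected regret at least $cd^{3/2}/\log d$. $\blacksquare$

## 7 CONCLUSION

Unconstrained stochastic convex bandits can be solved with $\sqrt T$ regret and no bound on the minimizer. The norm enters only through an additive term that is nearly linear in the norm and polylogarithmic in the horizon.

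Several questions remain. First, we do not know whether one algorithm can achieve $\tilde O(d^{3/2}(R\sqrt T+L\|u\|))$. By Theorem 1, it is enough to answer this for a known radius. Second, the same theorem would carry over a smaller power of $d$ in the leading term, provided the radius still enters additively. Third, it would be useful to treat unbounded constraint sets, such as cones, and losses that are only locally Lipschitz. Finally, our logarithmic factors are large, and we have not evaluated the algorithms numerically.

### References

- A. Agarwal, D. Foster, D. Hsu, S. Kakade and A. Rakhlin. Stochastic convex optimization with bandit feedback. NeurIPS, 2011.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Functional Analysis*, 1976.
- S. Bubeck, Y. T. Lee and R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
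- Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
- S. Gales, S. Sethuraman and K.-S. Jun. Norm-agnostic linear bandits. AISTATS, 2022.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- D. van der Hoeven, A. Cutkosky and H. Luo. Comparator-adaptive convex bandits. NeurIPS, 2020.
- K.-S. Jun and F. Orabona. Parameter-free online convex optimization with sub-exponential noise. COLT, 2019.
- P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. Preprint, 2026 (cited from memory).
- T. Lattimore. Bandit convex optimisation. arXiv:2402.06535, 2024.
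- T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
- J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon and O. Hinder. The sample complexity of parameter-free stochastic convex optimization. Preprint, 2025.
- Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- T. Tatarenko and M. Kamgarpour. Minimizing regret of bandit online optimization in unconstrained action spaces. arXiv:1806.05069, 2018.
- *On the hidden geometry and minimax regret in stochastic bandit convex optimization.* arXiv:2612.50388.
- *Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body.* arXiv:2612.49284.

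# Supplementary Material

## A Proof of Lemma 4

Let $G(s)=\mathbb Eh(sZ)$ and $s_1=1/(1-\alpha)$. Since $Z-\alpha w=(1-\alpha)s_1Z+\alpha(-w)$, convexity gives $F(-\alpha w)\le(1-\alpha)G(s_1)+\alpha h(-w)$. As $G(1)=F(0)$, this is equivalent to
$$\alpha\big(F(0)-h(-w)\big)\le\big[F(0)-F(-\alpha w)\big]+(1-\alpha)\big[G(s_1)-G(1)\big].\tag{12}$$
We bound each bracket using log-convexity and the elementary inequality
$$x^{1-1/\ell}\le e\,(x+e^{-\ell})\qquad(x\ge0),\tag{13}$$
which follows by treating $x\ge e^{-\ell}$ and $x<e^{-\ell}$ separately.

**The first bracket.** Fix a unit vector $v$ and let $\psi(m)=v^\top\nabla^2F(m)v$. Then
$$0\le\psi(m)=\mathbb E\big[\langle\nabla h(m+Z),v\rangle\langle Z,v\rangle\big]\le2,$$
which proves $0\preceq H\preceq2I$.

The distributional derivative $\partial_v^2h$ is a nonnegative measure, and $\psi$ is its convolution with the Gaussian density. Hence $\psi(m)e^{\|m\|^2/2}$ is a Laplace transform and is log-convex. Write $0=(1-1/\ell)m+m'/\ell$ with $m'=-(\ell-1)m$. For $\|m\|\le\alpha W=1/\ell$, log-convexity and (13) give
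$$\psi(0)\le\psi(m)^{1-1/\ell}\,2^{1/\ell}\,e^{\ell\|m\|^2/2}\le3\big(\psi(m)+e^{-\ell}\big).$$
Taylor's theorem along the segment from $0$ to $-\alpha w$ now yields
$$F(0)-F(-\alpha w)\le\alpha\langle g,w\rangle-\frac{\alpha^2}6w^\top Hw+\frac{\alpha^2W^2}2e^{-\ell}.\tag{14}$$

**The second bracket.** Let $\nu\ge0$ be the distributional Laplacian of $h$, and define
$$\Theta(t)=(t/2\pi)^{d/2}\int e^{-t\|z\|^2/2}\,\nu(dz).$$
The heat equation gives $G'(s)=s\,\Theta(s^{-2})$, and $\Theta(1)=\operatorname{tr}H$. Since $G'\le2\sqrt d$, we have $\Theta(t)\le2\sqrt d$ for $t\le1$. The function $t^{-d/2}\Theta(t)$ is log-convex.

For $a\in[0,2\alpha]$, write $1-a=(1-1/\ell)\cdot1+(1-\ell a)/\ell$. Then
$$\Theta(1-a)\le(\operatorname{tr}H)^{1-1/\ell}(2\sqrt d)^{1/\ell}(1-\ell a)^{-d/(2\ell)}\le3\big(\operatorname{tr}H+e^{-\ell}\big).$$
The last step uses (13), $(2\sqrt d)^{1/\ell}\le e^{1/C_0}$ and $(1-\ell a)^{-d/(2\ell)}\le e^{da}\le e^{2/\ell^4}$.

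For $s\in[1,s_1]$ we have $s^{-2}\ge1-2\alpha$. Also $(1-\alpha)(s_1^2-1)/2\le4\alpha/3$. Integrating $G'$ therefore gives
$$(1-\alpha)\big[G(s_1)-G(1)\big]\le4\alpha\big(\operatorname{tr}H+e^{-\ell}\big).\tag{15}$$

Substitute (14) and (15) into (12) and divide by $\alpha$. The remaining error is $(4+d\ell^2/2)e^{-\ell}\le1/T$. $\blacksquare$

## B Proof of Proposition 7

Suppose such an algorithm exists, and run it on $f=0$. For $a\ge0$, let $O_a=|x_t|-a$ at the first query with $|x_t|>a$. Let $O_a=0$ if there is no such query.

On the loss $L(|x|-a)_+$, the run is the same up to that query. The guarantee with $u=0$ gives $L\,\mathbb EO_a\le K(\sqrt T+L)$. Letting $L\to\infty$ yields $\mathbb EO_a\le K$.

Let $A=8KT$. If some $|x_t|\ge A$, then the running maximum of $|x_t|$ crosses $[0,A]$ in at most $T$ jumps. By Cauchy–Schwarz, $\int_0^AO_a\,da\ge A^2/(2T)$ in that case. The expectation of this integral is at most $KA$. So on $f=0$, the learner leaves $(-A,A)$ with probability at most $2KT/A=1/4$.

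Now take
$$f(x)=\epsilon\max\{-x,-D\},\qquad\epsilon=\frac1{2A\sqrt T},\qquad D=17KA\le T^3.$$
Stop both runs when a query outside $(-A,A)$ is chosen. The stopped runs have Kullback–Leibler divergence at most $T(\epsilon A)^2/2=1/8$, and hence total variation distance at most $1/4$. On this $f$, the learner therefore stays in $(-A,A)$ with probability at least $1/2$. Since $D$ is a minimizer,
$$\mathbb E\,\mathrm{Reg}_T(D)\ge T\epsilon(D-A)/2\ge T\epsilon D/4.$$

The assumed bound is at most $K\sqrt T+2K\epsilon D\le K\sqrt T+T\epsilon D/8$. This is a contradiction, because $T\epsilon D/8=17K\sqrt T/16$. $\blacksquare$

## C Proof of Lemma 8

Translate $v$ so that $\mathbb Ev=0$.

**(i)** For a unit vector $w$ and $\theta>0$, Jensen's inequality and (F4) give $\theta\,\mathbb E[\langle w,v\rangle\mid E]\le\theta^2/2+\beta$. Hence $\|\mathbb E[v\mid E]\|\le\sqrt{2\beta}$, which suffices when $\mathbb P(E)\le1/2$.

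Otherwise let $q=\mathbb P(E^c)\le\beta$. Apply the same bound to $E^c$ and use $\mathbb Ev=0$ to get
$$\|\mathbb E[v\mid E]\|\le2q\sqrt{2\log(1/q)}.$$
Treating $q\ge1/k$ and $q<1/k$ separately proves the claim.

**(ii)** Any log-concave density $\pi$ on $\mathbb R$ satisfies $\pi(a)\pi(a')\le\pi((a+a')/2)^2$. Integrating this inequality, and also its square root, over $a$ gives
$$\sup\pi\le2\int\pi^2,\qquad\sqrt{\sup\pi}\int\sqrt\pi\le2.\tag{16}$$
The second inequality yields $\mathbb Ee^{\Lambda/2}\le2\sqrt2$.

Fix a unit vector $w$ and $\theta>0$. Let $\Phi(\theta)=\mathbb Ee^{\theta\langle w,v\rangle}\in[1,e^{\theta^2/2}]$. Let $p_\theta$ be the density of $s$ after the law of $v$ is tilted by $e^{\theta\langle w,v\rangle}$. It is log-concave by (F4), and
$$\mathbb E[e^{\theta\langle w,v\rangle}\mid s]=\Phi(\theta)\,p_\theta(s)/p(s).$$
Jensen's inequality gives $\int p_\theta^2/p\le\Phi(2\theta)/\Phi(\theta)^2$. The first inequality in (16) then gives $\Phi(\theta)\sup p_\theta\le2e^{2\theta^2}\sup p$. Applying Jensen's inequality once more,
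$$\mathbb E[\langle w,v\rangle\mid s]\le2\theta+\Lambda/\theta\qquad\text{almost surely}.$$
Optimizing over countable dense sets of $w$ and $\theta$ gives $\|\mathbb E[v\mid s]\|\le\sqrt{8\Lambda}$. $\blacksquare$
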